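# Privacy Odometers with Exact Composition Accounting

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy odometer gives a running bound on the privacy loss of an analyst who chooses mechanisms, privacy parameters and a stopping time adaptively. Standard odometers track relaxations such as advanced composition or Rényi divergence. We construct an odometer for arbitrary $f$-DP mechanisms that tracks exact composition. Its reading is the upper $\alpha$-quantile of the non-adaptive privacy loss distribution, plus any prescribed tolerance $s>0$. Let $\delta$ be the failure probability, and let $N$ be the logarithm of the ratio between the spread of that distribution and $s$. Up to logarithmic factors, the level $\alpha=(\delta/N)^2$ suffices, and no odometer can avoid the square. For $(\varepsilon_t,\delta_t)$-DP queries the corresponding level is $\delta/N$. It follows that the optimal composition theorem holds under full adaptivity, with the same $\varepsilon$ and a polylogarithmic loss in $\delta$. None of the bounds depends on the number of rounds.

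## 1 Introduction

The composition of a fixed sequence of differentially private mechanisms is understood exactly: one convolves their privacy loss distributions [1, 2, 3, 4]. In many applications, however, the privacy parameters and the number of queries depend on earlier answers. For this setting Rogers, Roth, Ullman and Vadhan [5] introduced *filters*, which enforce a preset budget, and *odometers*, which report a bound that is valid at all times. They showed that odometers must pay an iterated logarithm. Later work matched advanced composition [6] and treated Rényi DP [7, 8] and Gaussian DP [9, 10]. Taylor, Vippathalla and Coon [11] compare filters and odometers by the information available to them.

Whitehouse, Ramdas, Rogers and Wu [6] left open both odometers for general $f$-DP and optimal composition with adaptively chosen parameters. Using exact accounting unchanged is now known to be invalid, even as a filter [12, 13]. The closest positive result is due to Regehr et al. [12]: for $k$ symmetric queries, the exact-accounting filter with budget $(\varepsilon,\delta)$ is $(\chi(\varepsilon+1),\chi\delta)$-DP, where $\chi=O_{\varepsilon,\delta}(\log k)$. Applied work therefore falls back on concentrated or Gaussian DP [14]. We ask how closely an odometer can follow exact accounting when no multiplicative inflation of its reading is allowed.

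We make three contributions.

- We bound the adaptivity gap of quantiles. At all times, an adapted sum stays below the upper $\alpha$-quantile of its non-adaptive replay, plus $s$, except with probability $O(N\sqrt\alpha\log(1/\alpha))$. No moment or boundedness assumption is needed.
- For $(\varepsilon_t,\delta_t)$-DP queries we give an odometer that matches optimal composition at level $\widetilde\Omega(\delta/N)$. We also show that the optimal composition theorem is a valid filter with no loss in $\varepsilon$.
- For arbitrary mechanisms we give an odometer at level $\widetilde\Omega((\delta/N)^2)$. No odometer exceeds level $(23\delta/N)^2$ once $N\ge 2\ln(N/\delta)$.

Our use of a replay comes from Tang and Yuan's analysis of robust adaptive optimization [15], which builds on [16, 17]. They replay the choices of an adaptive policy on fresh states. They pass through a surrogate objective, which bounds the adaptive run from above and the replay from below. Since the replay does not depend on the objective, one comparison serves a whole family of objectives. Our starting point is that an exact privacy accountant evaluates this same replay. We also use surrogates, a family of capped exponentials, and select the right member after the run.

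The replay is known in probability as a decoupled tangent sequence [18]. Capped likelihood ratios go back to Huber [19], and truncated exponential moments were used to estimate tails by Hahn and Klass [20]. Exponential tilting is Cramér's method, and unions of martingale bounds over a grid are standard [21].

## 2 Preliminaries and Problem Formulation

### 2.1 Mechanisms and Privacy Loss

Fix an ordered pair $(D,D')$ of neighboring datasets. To cover both orders, one reports the larger of the two readings. In round $t$ the analyst uses its view so far to choose a mechanism $M_t$ and to declare a pair of distributions $(P_t,Q_t)$. The pair must *dominate* $M_t$: some Markov kernel maps $P_t$ to $M_t(D)$ and $Q_t$ to $M_t(D')$. Every $f$-DP guarantee can be expressed this way [3]. All spaces are standard Borel and all choices are measurable.

We may generate the answer by drawing $Z_t$ from $P_t$ (under $D$) or $Q_t$ (under $D'$) and applying the kernel. Put
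$$X_t=\ln\frac{dP_t}{dQ_t}(Z_t),\qquad S_t=X_1+\dots+X_t .$$
Then $S_t$ is the log-likelihood ratio of the view augmented with $Z_1,\dots,Z_t$. If the declared pairs are the true output distributions, it is the privacy loss of the view itself. Probabilities are taken under $D$ unless marked otherwise. We write $\mu_t$ for the conditional law of $X_t$ given the past.

As in [5, 6], infinite losses receive a separate budget $\delta_0\le 1/4$. If $X_t=\infty$ has conditional probability $\delta_t$, we condition $\mu_t$ on finiteness, and we report $\infty$ once $\sum_{j\le t}\delta_j>\delta_0$. Replace each infinite $X_t$ by a fresh draw from $\mu_t$. With probability at least $1-\delta_0$, no replacement occurs while the reading is finite. We therefore treat all $X_t$ as finite, and $\delta_0$ is to be added to the failure probabilities below.

### 2.2 Virtual Runs and Exact Accounting

Given a run, draw independent variables $X'_j\sim\mu_j$ and let $S'_t=X'_1+\dots+X'_t$. We call this the *virtual run*, and use $\Pr'$ and $\mathbb E'$ for its randomness alone. Define
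$$q_t(\alpha)=\min\{z:\Pr{}'[S'_t>z]\le\alpha\},\qquad \varepsilon^*_t(\alpha)=\min\{\varepsilon\ge0:\mathbb E'(1-e^{\varepsilon-S'_t})_+\le\alpha\}.$$
For a sequence fixed in advance, $q_t(\alpha)$ is the best tail bound on the loss. Likewise $\varepsilon_t^*(\alpha)$ is the best $\varepsilon$ for which the declared pairs compose to $(\varepsilon,\alpha)$-DP in the given order.

We call $q_t(\alpha)-q_t(1/2)$ the *spread*. Since $\mathbb E'e^{-S'_t}\le1/(1-\delta_0)\le4/3$, Markov's inequality gives
$$q_t(1/2)\ge-1.\tag{1}$$

A law is *top-heavy* if its support has a largest point, and that point has mass at least $1/2$. An $(\varepsilon_t,\delta_t)$-DP query is dominated by a pair for which $\mu_t$ is supported on $\pm\varepsilon_t$, with mass $e^{\varepsilon_t}/(1+e^{\varepsilon_t})$ at $+\varepsilon_t$ [1]. This law is top-heavy. So is the exact loss distribution of the scalar Laplace mechanism.

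### 2.3 Privacy Odometers

An odometer maps the first $t$ declared pairs to a reading $U_t$. It is *$\delta$-valid* if $\Pr[\exists t:S_t>U_t]\le\delta$ for every analyst. This is the one-sided form of the requirement in [5, 6], applied to the declared pairs.

In the spirit of [22], an odometer is *$\delta$-valid ex post* if
$$\Pr{}_D[O]\le\mathbb E_{D'}[e^{U_\tau}\mathbf 1_O]+\delta$$
for every analyst who stops at a bounded time $\tau$ and every set $O$ of views with finite reading. A change of measure gives
$$\Pr{}_D[O]-\mathbb E_{D'}[e^{U_\tau}\mathbf 1_O]\le\mathbb E(1-e^{U_\tau-S_\tau})_+\le\Pr[S_\tau>U_\tau].\tag{2}$$
Hence validity implies ex-post validity for the actual mechanisms.

Fix a tolerance $s>0$. For $\alpha\in(0,1/2]$ and $N\ge2$, an odometer is *$(\alpha,N)$-competitive* if
$$q_t(\alpha)-q_t(1/2)\le se^N/4\quad\Longrightarrow\quad U_t\le q_t(\alpha)+s .$$
Our problem is to find the largest $\alpha$ for which a $\delta$-valid odometer can be $(\alpha,N)$-competitive. For Gaussian losses the spread grows like $\sqrt{\ln(1/\alpha)}$, so the level $\delta/N$ corresponds to the usual iterated logarithm.

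## 3 Analysis of the Adaptivity Gap

This section does not use privacy. The sequence $X_1,X_2,\dots$ is any adapted real sequence with conditional laws $\mu_1,\mu_2,\dots$.

**Theorem 1.** *Let $A\ge e^7$, $N\ge2$, $s>0$ and $w=se^N/4$. Let*
$$\alpha=\frac1{140A^2},\qquad\text{or}\qquad\alpha=\frac1{280A\ln A}\ \text{ if every }\mu_t\text{ is top-heavy}.\tag{3}$$
*Then*
$$\Pr\big[\exists t:\ q_t(\alpha)-q_t(1/2)\le w\ \text{ and }\ S_t>q_t(\alpha)+s\big]\le\frac{30N(1+\ln A)}{A}.$$
*Consequently, for every $\alpha\in(0,1/2]$ this probability is $O(N\sqrt\alpha\log(1/\alpha))$. In the top-heavy case it is $O(N\alpha\log^2(1/\alpha))$.*

We first define the surrogates. Write $L=\ln A$. For $\lambda>0$ let
$$h_j(x)=\min\{e^{\lambda(x-c_j)},A\},$$
where $c_j$ is chosen so that $\int h_j\,d\mu_j=1$. As a function of $c_j$, this integral falls continuously from $A$ to $0$, and strictly so once it is below $A$. Hence $c_j$ is unique and is determined before round $j$.

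Put $B=A$ in the general case and $B=2$ in the top-heavy case. Since $h_j$ is nondecreasing with mean one, $h_j\le B$ in both cases.

Fix a run and a time $t$. Sums and products below range over $j\le t$. Define
$$H_j=h_j(X'_j),\qquad R=\prod_jH_j,\qquad C=\sum_jc_j,\qquad\Phi(\lambda)=\mathbb E'(R-A)_+ .$$
The surrogate $R$ is related to the sum by
$$R\le e^{\lambda(S'_t-C)},\quad\text{with equality if every }H_j<A.\tag{4}$$
Let $\nu$ be the product probability measure with density $R$ relative to $\Pr'$.

**Lemma 1.** *If $\Phi(\lambda)\le1/2$, then*
$$\sum_j\mathbb E'(\sqrt{H_j}-1)^2\le4L,\qquad\sum_j\mathbb E_\nu\ln^2H_j\le4L(L+2),\qquad\sum_j\Pr{}'[H_j=A]\le\frac5A .$$

*Proof:* Let $\psi(h)=h\ln h-h+1\ge0$ and $K=\mathbb E_\nu\ln R=\sum_j\mathbb E'\psi(H_j)$. For $0<h\le A$ we have
$$(\sqrt h-1)^2\le\psi(h),\qquad h\ln^2h\le(L+2)\psi(h).\tag{5}$$
The two sides of the first inequality differ by $2\sqrt h\,\psi(\sqrt h)$. With $y=\ln h$, the second follows from $y^2\le(2+y_+)(e^{-y}-1+y)$. For $y\le0$ this is Taylor's bound, and for $y\ge0$ it is the inequality $(2+y)e^{-y}\ge2-y$.

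By (5) and independence, $\operatorname{Var}_\nu(\ln R)\le(L+2)K$. Also
$$\Phi=\mathbb E_\nu(1-A/R)_+\ge(1-e^{-2})\,\nu(\ln R>L+2),$$
so $\nu(\ln R\le L+2)\ge5/12$. If $K>L+2$, Cantelli's inequality gives $(K-L-2)^2\le1.4(L+2)K$. Thus in all cases $K\le3.1(L+2)\le4L$.

The first two claims now follow from (5). The third follows from $\psi(A)\ge A(L-1)$ and $4L/(L-1)\le5$. $\Box$

The next lemma is the main step. It shows that the virtual run crosses the threshold $A$ with probability about $1/(AB)$. Informally, $1/A$ pays for reaching the threshold and $1/B$ pays for one overshoot.

**Lemma 2.** *If $1/4\le\Phi(\lambda)\le1/2$, then $\Pr'[R>A]>\alpha$. Moreover,*
$$q_t(\alpha)>C+L/\lambda\qquad\text{and}\qquad q_t(1/2)\le C+2/\lambda .$$

*Proof:* Let $p=\Pr'[R>A]$ and $\theta=\ln(1+B)\ge1$. We show that $p>\theta/(140ABL)$, which is at least $\alpha$ in both cases of (3). Since $\theta/B\le0.55$ and $L\ge7$, this is immediate if $Ap>1/400$. So assume $Ap\le1/400$.

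Let $f=(1-\sqrt{A/R})_+$. We have
$$\nu(R>A)=\Phi+Ap\in[1/4,3/4],\qquad\mathbb E_\nu(f-\mathbf 1_{R>A})^2=Ap .$$
By the triangle inequality for standard deviations,
$$\operatorname{Var}_\nu f\ge(\sqrt3/4-1/20)^2>1/7.\tag{6}$$

The Efron–Stein inequality [23, Theorem 3.1] states that a function of independent variables satisfies $\operatorname{Var}f\le\sum_j\mathbb E(f-f^{(j)})_+^2$, where $f^{(j)}$ is obtained by resampling coordinate $j$. We apply it under $\nu$. Let $\widetilde H_j$ be the resampled factor, so that $R$ becomes $R\widetilde H_j/H_j$. Then
$$(f-f^{(j)})_+^2\le\mathbf 1_{R>A}\,\frac{A}{R\widetilde H_j}\Big(\sqrt{H_j}-\sqrt{\widetilde H_j}\Big)^2 .$$
The denominator $R\widetilde H_j$ is exactly the joint density of the original and resampled coordinates relative to independent untilted draws, so it cancels.

Put $W=\sum_j(\sqrt{H_j}-1)^2$. Using $(a-b)^2\le2(a-1)^2+2(b-1)^2$ and Lemma 1, we obtain for every $T\ge0$
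$$\operatorname{Var}_\nu f\le2A\,\mathbb E'\big[\mathbf 1_{R>A}(W+4L)\big]\le2A(T+4L)p+2A\,\mathbb E'(W-T)_+.\tag{7}$$

The summands of $W$ are independent and lie in $[0,B]$. On this interval, convexity gives $e^{\theta z/B}\le1+z$. Hence $\mathbb E'e^{\theta W/B}\le e^{\mathbb E'W}\le A^4$. With $T=7LB/\theta$,
$$\mathbb E'(W-T)_+\le\frac B\theta\,\mathbb E'e^{\theta(W-T)/B}\le A^{-2}.$$
Since $T+4L\le9.2LB/\theta$, inequalities (6) and (7) give
$$\frac17-\frac2A\le\frac{18.4\,ABL}{\theta}\,p .$$
Therefore $p>\theta/(140ABL)$.

By (4), $\Pr'[S'_t>C+L/\lambda]\ge p>\alpha$, which proves the first quantile bound. By (4), Lemma 1 and Markov's inequality,
$$\Pr{}'[S'_t>C+2/\lambda]\le5/A+\Pr{}'[R>e^2]\le5/A+e^{-2}<1/2 .$$
This proves the second. $\Box$

The last lemma allows us to restrict $\lambda$ to a grid.

**Lemma 3.** *The function $\Phi$ is locally Lipschitz in $u=\ln\lambda$, and tends to $0$ as $\lambda\to0$. At almost every $u$ with $\Phi\le1/2$, we have $|d\Phi/du|\le L+1$.*

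*Proof:* Write $d_j=\lambda c_j$. It solves $\int\min\{\exp(e^ux-d),A\}\,d\mu_j(x)=1$. For bounded $d$, the integrand is Lipschitz in $(u,d)$ uniformly in $x$, because $|y|e^y$ is bounded on $y\le L$. Near a solution, the integral decreases in $d$ at a rate bounded away from zero, because some bounded set of positive mass stays below the cap.

It follows that $d_j$ is locally Lipschitz in $u$. So are $H_j$ and $R$, uniformly in the virtual draws. We may thus differentiate under expectations at almost every $u$. There,
$$\sigma_j:=\frac{d}{du}\ln H_j=(\ln H_j-\kappa_j)\mathbf 1_{H_j<A},$$
where $\kappa_j=\frac{d}{du}d_j-d_j$ does not depend on the virtual draws.

Differentiating $\mathbb E'H_j=1$ gives $\mathbb E_\nu\sigma_j=0$. So $\kappa_j$ is the $\nu$-mean of $\ln H_j$ given $H_j<A$, and $\mathbb E_\nu\sigma_j^2\le\mathbb E_\nu\ln^2H_j$. By Cauchy–Schwarz, independence and Lemma 1,
$$\Big|\frac{d\Phi}{du}\Big|=\Big|\operatorname{Cov}_\nu\Big(\sum_j\sigma_j,\mathbf 1_{R>A}\Big)\Big|\le\frac12\sqrt{4L(L+2)}\le L+1 .$$

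Finally, as $\lambda\to0$ the normalizing integral tends to $\min\{e^{-d},A\}$ for each fixed $d$. Hence $d_j\to0$ and $R\to1$ boundedly, so $\Phi\to0$. $\Box$

*Proof of Theorem 1:* Let
$$\lambda_i=\frac L{2w}\exp\Big(\frac i{4(L+1)}\Big),\qquad0\le i\le J=\lceil4(L+1)N\rceil .$$
Then $\lambda_J\ge2L/s$. For each of $\lambda_1,\dots,\lambda_J$ we exclude two events concerning the true run:

- (a) $\prod_{j\le t}h_j(X_j)\ge A$ for some $t$;
- (b) $h_t(X_t)=A$ for some $t$ with $\sum_{j\le t}\mu_j(h_j=A)\le5/A$.

The product in (a) is a nonnegative martingale with mean one. By Ville's maximal inequality, (a) has probability at most $1/A$. Summing conditional probabilities shows that (b) has probability at most $5/A$. In total we exclude probability at most $6J/A\le30N(L+1)/A$.

Fix a run outside these events, and a time $t$ with spread at most $w$. If $\Phi(\lambda)=1/4$ for some $\lambda\le\lambda_0$, Lemma 2 would make the spread exceed $(L-2)/\lambda_0>w$. By Lemma 3, it follows that $\Phi(\lambda_0)<1/4$.

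Let $\lambda$ be the first grid point with $\Phi\ge1/4$, or $\lambda_J$ if there is none. By Lemma 3, $\Phi$ cannot rise from below $1/4$ to $1/2$ in one grid step. So $\Phi(\lambda)\le1/2$. Lemma 1 and the exclusion of (b) show that no true factor up to time $t$ is capped. The exclusion of (a) then gives
$$S_t<C+L/\lambda.\tag{8}$$

If $\Phi(\lambda)\ge1/4$, then (8) and Lemma 2 give $S_t<q_t(\alpha)$.

Otherwise $\lambda=\lambda_J$, and
$$3/4<1-\Phi=\mathbb E'\min\{R,A\}\le1/4+A\Pr{}'[R>1/4].$$
Thus $\Pr'[R>1/4]>1/(2A)>\alpha$, and (4) gives $q_t(\alpha)>C-(\ln4)/\lambda$. Together with (8),
$$S_t<q_t(\alpha)+(L+\ln4)/\lambda_J\le q_t(\alpha)+s .$$

The final assertions of the theorem follow by solving (3) for $A$. If $\alpha$ is too large to allow $A\ge e^7$, they hold trivially. $\Box$

## 4 Optimal Composition for $(\varepsilon_t,\delta_t)$-DP Queries

We begin with top-heavy laws, which cover the original setting of [5]. Theorem 1 assumes a bound on the spread. Algorithm 1 removes this assumption by doubling $N$.

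> **Algorithm 1.** Quantile odometer with parameters $\delta\le1/2$ and $s>0$, at time $t$
>
> 1. For $i=1,2,\dots$ do:
> 2. &emsp;Set $N_i=2^i$, $x_i=i(i+1)N_i/\delta$ and $A_i=100x_i\ln(100x_i)$.
> 3. &emsp;Obtain $\alpha_i$ from $A_i$ by (3).
> 4. &emsp;If $q_t(\alpha_i)-q_t(1/2)\le se^{N_i}/4$, return $q_t(\alpha_i)+s$.
>
> The reading is $\infty$ if no index qualifies.

**Theorem 2.** *For top-heavy laws, Algorithm 1 is $\delta$-valid. For all $N\ge2$ simultaneously, it is $(\alpha,N)$-competitive with $\alpha=\Omega\big((\delta/N)/\log^4(N/\delta)\big)$.*

*Proof:* We have $A_i\ge e^7$ and $1+\ln A_i\le2\ln(100x_i)$. By Theorem 1, the probability that index $i$ ever returns a reading below $S_t$ is at most $N_i/x_i=\delta/(i(i+1))$. These bounds sum to $\delta$.

Given $N$, take $i=\lceil\log_2N\rceil$. If the spread at level $\alpha_i$ is at most $se^N/4$, the algorithm stops at an index at most $i$. The levels decrease with the index, so the reading is at most $q_t(\alpha_i)+s$. Finally,
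$$A_i=O\big((N/\delta)\log^3(N/\delta)\big).\tag{9}$$
Substituting (9) into (3) completes the proof. $\Box$

The factor $1/N$ is necessary. The next lemma is a quantile version of the iterated-logarithm obstruction in [5].

**Lemma 4.** *Suppose $se^N/4\le1$. Let $r=\lceil\log_2(2/\alpha)\rceil$ and $n=\lfloor(N-\ln4)/\ln(4r)\rfloor$. Every $\delta$-valid, $(\alpha,N)$-competitive odometer for pure DP queries has $\delta\ge1-e^{-n\alpha/4}$.*

*Proof:* Run $n$ blocks of $r$ randomized responses each, using parameter $\varepsilon_i=s(4r)^{i-1}$ in block $i$. Note that $4r\varepsilon_i\le se^N/4\le1$.

The probability that every loss in block $i$ is positive lies in $[2^{-r},2^{-r}e^{r\varepsilon_i/2}]\subseteq[\alpha/4,\alpha]$. The earlier blocks contribute at most $\varepsilon_i/3$ in absolute value. So at the end of block $i$ we have $q_t(\alpha)\le(r-5/3)\varepsilon_i$, and the spread is at most $4r\varepsilon_i$.

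If every true loss in the block is positive, then $S_t\ge(r-1/3)\varepsilon_i>q_t(\alpha)+s\ge U_t$. These $n$ events are independent. $\Box$

For $\delta\le1/2$ and $n\ge1$, the lemma gives $\alpha=O((\delta/N)\log(4r))$. This matches Theorem 2 up to logarithmic factors.

For ex-post validity the tolerance can be removed altogether. The *natural odometer* with level $a\le1/8$ and ceiling $\bar\varepsilon$ reports $\varepsilon_t^*(a)$ if this is at most $\bar\varepsilon$, and $\infty$ otherwise.

**Theorem 3.** *For top-heavy laws, the natural odometer is $\delta$-valid ex post with*
$$\delta=O\Big(a\log^3\frac1a\,\log\frac{2+\bar\varepsilon}a\Big).$$
*In particular, answer adaptively chosen $(\varepsilon_t,\delta_t)$-DP queries for as long as the optimal composition theorem certifies $(\varepsilon,a)$-DP for the realized parameters, including those of the pending query. The resulting interaction is $\big(\varepsilon,\,O(a\log^4((2+\varepsilon)/a))\big)$-DP.*

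*Proof:* Let $F(\alpha,N)$ denote the failure bound of Theorem 1. Let $x$ range over the powers of two in $[4a,1]$.

When $U_\tau$ is finite, Markov's inequality gives
$$\Pr{}'[S'_\tau>U_\tau+x]\le a/(1-e^{-x})\le2a/x .$$
So $q_\tau(2a/x)\le U_\tau+x$, and by (1) the spread is at most $\bar\varepsilon+2$. Apply Theorem 1 with tolerance $x$ and $N_x=\ln(4(\bar\varepsilon+2)/x)$. It gives
$$\Pr[S_\tau>U_\tau+2x]\le F(2a/x,N_x).$$
Every real $y$ satisfies $(1-e^{-y})_+\le16a+\sum_x4x\,\mathbf 1_{y>2x}$. By (2), the odometer is valid ex post with
$$\delta\le16a+\sum_x4x\,F(2a/x,N_x).\tag{10}$$
There are $O(\log(1/a))$ terms, each of size $O(aN_x\log^2(1/a))$. This proves the first claim.

The optimal composition theorem [1, 2] certifies $(\varepsilon,a)$-DP exactly when
$$1-\Big(1-\mathbb E'(1-e^{\varepsilon-S'_t})_+\Big)\prod_{j\le t}(1-\delta_j)\le a .$$
This implies $\varepsilon^*_t(a)\le\varepsilon$ and $\sum_{j\le t}\delta_j\le2a$. Apply the first claim with $\bar\varepsilon=\varepsilon$ and $\delta_0=2a$ to both orders of the datasets. $\Box$

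For these queries, Theorem 3 removes both the inflation of $\varepsilon$ and the dependence on the number of rounds from the bound in [12].

## 5 Odometers for General Mechanisms

We now allow arbitrary declared pairs, including those of subsampled Gaussian mechanisms.

### 5.1 Squaring the Level Suffices

**Theorem 4.** *The following hold for arbitrary declared pairs.*

1. *Algorithm 1 with $\alpha_i=1/(140A_i^2)$ is $\delta$-valid. For all $N\ge2$ simultaneously, it is $(\alpha,N)$-competitive with $\alpha=\Omega\big((\delta/N)^2/\log^6(N/\delta)\big)$.*
2. *The natural odometer is $\delta$-valid ex post with $\delta=O\big(\sqrt a\,\log(1/a)\log(2+\bar\varepsilon)\big)$.*

*Proof:* The proof of Theorem 2 uses top-heaviness only when substituting (9) into (3). Substituting into the general formula gives the first claim.

Inequality (10) also holds in general. Its term for $x$ is now
$$O\Big(\sqrt{ax}\,\log(1/a)\,\big(\log(2+\bar\varepsilon)+\log(1/x)\big)\Big).$$
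Summing over the powers of two $x\le1$ gives the second claim. $\Box$

### 5.2 Squaring the Level Is Necessary

The lower bound uses a fixed sequence of one-bit mechanisms. Each has a rare large loss, slightly larger than that of the previous one. One such event is enough for the true run. To catch up, the virtual run needs either the same event or two earlier ones.

**Theorem 5.** *Let $\alpha\in(0,1/2]$, $N\ge\ln(64/\alpha)$ and $s>0$. There is a fixed finite sequence of mechanisms, each declared exactly, whose spread at level $\alpha$ never exceeds $se^N/4$, and for which*
$$\Pr[\exists t:S_t>q_t(\alpha)+2s]\ge1-e^{-N\sqrt\alpha/16}.$$
*Consequently, if $\delta\le1/2$ and $N\ge\max\{2,2\ln(N/\delta)\}$, no $\delta$-valid odometer is $(\alpha,N)$-competitive with $\alpha>(23\delta/N)^2$.*

*Proof:* Set
$$p=\alpha/4,\qquad m=\lfloor\alpha^{-1/2}\rfloor,\qquad n=\lceil mN/2\rceil,\qquad y_t=2sm\,e^{t/m}\quad(t\ge0).$$
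For $1\le t\le n$, let $P_t$ be Bernoulli$(p)$, and let $Q_t$ be the Bernoulli law with odds $e^{-y_t}p/(1-p)$. Then $X_t=y_tZ_t-b_t$ for a constant $b_t\in(0,1)$. Write $\beta_t=\sum_{j\le t}b_j$.

We bound the probability that $\sum_{j\le t}y_jZ'_j>y_{t-1}$ in the virtual run. A one in round $t$ or $t-1$ has probability at most $2p$. Otherwise the last one occurs in a round $j=t-1-i$ with $i\ge1$, and we need
$$\sum_{l<j}y_lZ'_l>y_j(e^{i/m}-1).$$
By subadditivity of the square root and Markov's inequality, this has probability at most
$$\frac{p\sum_{l<j}\sqrt{y_l/y_j}}{\sqrt{e^{i/m}-1}}\le\frac{2mp}{\sqrt{e^{i/m}-1}} .$$
It is independent of the event $Z'_j=1$. Since $\int_0^\infty(e^x-1)^{-1/2}dx=\pi$, the total probability is at most
$$2p+2mp^2\sum_{i\ge1}(e^{i/m}-1)^{-1/2}\le2p+2\pi m^2p^2\le\Big(\frac12+\frac\pi8\Big)\alpha<\alpha .$$
Hence $q_t(\alpha)\le y_{t-1}-\beta_t$. Also $q_t(1/2)\ge-\beta_t$. The spread is therefore at most $y_{n-1}\le2sm\,e^{N/2}\le se^N/4$.

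If the first one of the true run occurs in round $t$, then
$$S_t-q_t(\alpha)\ge y_t-y_{t-1}>y_{t-1}/m\ge2s .$$
Some round outputs one with probability $1-(1-p)^n\ge1-e^{-N\sqrt\alpha/16}$, because $m\ge1/(2\sqrt\alpha)$.

For the last claim, $\alpha>(23\delta/N)^2$ implies $64/\alpha<(N/\delta)^2\le e^N$, so the construction applies. A competitive odometer then fails with probability at least $1-e^{-23\delta/16}$, which exceeds $\delta$ for $0<\delta\le1/2$. $\Box$

**Discussion on the natural odometer.** The same instance shows that the second part of Theorem 4 is tight up to the factor $\log(1/a)$ whenever $\bar\varepsilon\ge16/a$. Take $\alpha=a$, $s=1$ and $N=\ln(4\bar\varepsilon)$, and stop at the first one or after round $n$. At the first one, $\varepsilon^*_t(a)\le\max\{0,q_t(a)\}\le\bar\varepsilon$ and $S_t\ge y_t-t\ge2$. So the loss exceeds the reading by at least $2$. Taking $O$ to be the set of these views gives
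$$\delta\ge(1-e^{-2})\big(1-e^{-\sqrt a\,\ln(4\bar\varepsilon)/16}\big).$$

## 6 Conclusion

An odometer can follow exact composition for arbitrary $f$-DP mechanisms, with only an additive tolerance and a change of confidence level. For $N\ge2\ln(N/\delta)$, the best level is $(\delta/N)^{2+o(1)}$ as $N/\delta\to\infty$. For $(\varepsilon_t,\delta_t)$-DP queries the exponent drops to one, and the optimal composition theorem survives full adaptivity at the same $\varepsilon$. We have not optimized the constants. The exact logarithmic factors, and the best level for smaller $N$, are not determined here.

## References

[1] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML, 2015.

[2] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC, 2016.

[3] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

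[4] A. Koskela, J. Jälkö, A. Honkela. Computing tight differential privacy guarantees using FFT. AISTATS, 2020.

[5] R. Rogers, A. Roth, J. Ullman, S. Vadhan. Privacy odometers and filters: pay-as-you-go composition. NeurIPS, 2016.

[6] J. Whitehouse, A. Ramdas, R. Rogers, Z. S. Wu. Fully adaptive composition in differential privacy. ICML, 2023.

[7] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS, 2021.

[8] M. Lécuyer. Practical privacy filters and odometers with Rényi differential privacy and applications to differentially private deep learning. arXiv, 2021.

[9] A. Smith, A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv, 2022.

[10] A. Koskela, M. Tobaben, A. Honkela. Individual privacy accounting with Gaussian differential privacy. ICLR, 2023.

[11] S. Taylor, P. Vippathalla, J. Coon. An information hierarchy of privacy filters and odometers. arXiv:2611.03130, 2026.

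[12] M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, M. Lécuyer. Privacy filters are captured by residues: a characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

[13] L. Tran, A. Koskela, O. Räisä, A. Honkela. $f$-Differential privacy filters: validity and approximate solutions. arXiv:2602.06756, 2026.

[14] G. Ganev, V. Doroshenko, A. Ganesh, J. F. Gomez, R. McKenna, B. Kulynych. Tight end-to-end accounting for differentially private synthetic data. arXiv:2610.17249, 2026.

[15] S. Tang, J. Yuan. Adaptive robust optimization with nearly submodular structure. arXiv, 2019.

[16] A. Gupta, V. Nagarajan, S. Singla. Adaptivity gaps for stochastic probing: submodular and XOS functions. SODA, 2017.

[17] D. Bradac, S. Singla, G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. APPROX/RANDOM, 2019.

[18] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

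[19] P. Huber. A robust version of the probability ratio test. Ann. Math. Statist., 1965.

[20] M. Hahn, M. Klass. Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound. Ann. Probab., 1997.

[21] S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. Ann. Statist., 2021.

[22] K. Ligett, S. Neel, A. Roth, B. Waggoner, Z. S. Wu. Accuracy first: selecting a differential privacy level for accuracy-constrained ERM. NeurIPS, 2017.

[23] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
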